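\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cB}{\mathcal{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{The Limits of Incidence-Based Preconditioning in\\ Decomposable Submodular Function Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Projection methods for decomposable submodular function minimization (DSFM) can be tuned to the incidence relations between the $N$ elements and the $R$ components. We determine how far such tuning can reduce the number of parallel iterations. If element $i$ affects $\mu_i$ components, then every method that combines projections linearly, with coefficients computed from the incidence relations, needs $\Omega(\sum_i\sqrt{\mu_i})$ iterations in the worst case. This holds for all global preconditioners, proximal weights, sampling rules and numbers of processors, and it matches an upper bound of Li and Milenkovic. The proof uses the polynomial method from quantum query complexity. We also give a method that takes $O((NR/K+\sum_i\sqrt{\mu_i})\log(1/\epsilon))$ iterations of $K$ projections each. Under full incidence and at constant accuracy, we show that the optimal number of iterations is $\Theta(NR/K+N\sqrt R)$ for every $K$. The previous bound was $O(NR/\sqrt K)$.
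\end{abstract}

\section{Introduction}

A function $F$ on the subsets of $[N]$ is submodular if the gain $F(S\cup\{i\})-F(S)$ from a new element $i$ never increases as $S$ grows. Many objectives in vision and learning are sums of simple submodular terms~\cite{SK}. Minimizing them leads to the problem
\begin{equation}\label{dsfm}
\text{DSFM:}\qquad \min_{S\subseteq[N]}\ \sum_{r\in[R]}F_r(S).
\end{equation}
The standard continuous solvers access each component $F_r$ through projections onto its base polytope. They include reflections and alternating projections (AP)~\cite{JBS,NJJ}, as well as random and accelerated coordinate descent (RCDM, ACDM)~\cite{EN,ENV}.

Li and Milenkovic~\cite{LM} showed that these solvers benefit from knowing the \emph{incidence relations}, that is, which elements affect which components. They use this information to choose the projection norms, the sampling rule and the weights of the proximal term. Let $\mu_i$ be the number of components affected by element $i$, and allow $K$ projections per iteration. Up to the factor $\log(1/\epsilon)$, their best bound~\cite[Table~2]{LM} is of order
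\[
NR/K+\sqrt{R/K}\,\|\mu^{1/2}\|_1,\qquad\text{where }\ \|\mu^{1/2}\|_1=\sum_i\sqrt{\mu_i}.
\]
All of their scalings are diagonal. The incidence relations would also allow Laplacian solves, multilevel corrections and other global preconditioners, which are effective for related total variation problems~\cite{JLLO}. It is therefore natural to ask whether a better use of the same information can go below $\|\mu^{1/2}\|_1$.

Existing lower bounds do not answer this question. The example in~\cite{NJJ} concerns AP, and~\cite[Example~3.1]{LM} concerns a condition number. Both rest on the small spectral gap of one fixed graph, which a preconditioner for that graph removes. The lower bounds in~\cite{AS,WS,DJLPY} are for general convex components. Moreover, some restriction on the solver is unavoidable, since graph approximation and cutting plane methods~\cite{AKMSV,DJLPY} save oracle calls by solving much harder problems between the calls. We keep the feature that all of the above projection solvers share: between projections, they apply only linear maps chosen in advance. We call such solvers \emph{linear projection methods}.

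Here, we prove that no linear projection method improves on $\|\mu^{1/2}\|_1$ by more than a constant factor. This holds for essentially every degree vector, and already for minimum cut problems. The corresponding bound $\Omega(N\sqrt d)$ holds for simple graphs of maximum degree $d$. In contrast, the factor $\sqrt{R/K}$ can be removed, and we give a linear projection method that removes it. For full incidence, which is the setting of~\cite{JBS,NJJ,EN}, our upper and lower bounds agree for all $K$. Table~\ref{tab} collects the results.

The closest lower bound technique is that of Arjevani and Shamir~\cite{AS}, who view the iterates of an oblivious method as polynomials in the parameters of a quadratic objective. In our case the variables are discrete, and they record which edges of the incidence graph can carry flow. A fast solver then yields a low-degree polynomial that decides connectivity in every subgraph. We rule out such polynomials with tools from approximate degree~\cite{NS,BBCMW,She}.

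\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|c|c|c|c|}
\hline
 & Prior work~\cite{LM} & \multicolumn{2}{c|}{This work}\\
\cline{2-4}
 & Upper bound & Upper bound & Lower bound\\
\hline
Degree vector $\mu$ & $\frac{NR}{K}+\sqrt{R/K}\,\|\mu^{1/2}\|_1$ & $\frac{NR}{K}+\|\mu^{1/2}\|_1$ & $\|\mu^{1/2}\|_1$\\
\hline
Simple graphs, degree $\le d$ & $\frac{NR}{K}+\sqrt{R/K}\,N\sqrt d$ & $\frac{NR}{K}+N\sqrt d$ & $N\sqrt d$\\
\hline
Full incidence & $NR/\sqrt K$ & $\frac{NR}{K}+N\sqrt R$ & $\frac{NR}{K}+N\sqrt R$\\
\hline
\end{tabular}
\caption{Worst-case numbers of iterations of linear projection methods with $K\le R$ projections per iteration, up to absolute constants. The upper bounds omit a factor $\log(1/\epsilon)$. The lower bounds hold at $\epsilon=1/64$, and they remain valid for $K>R$.}
\label{tab}
\end{table}

\section{Background, Notation and the Computational Model}

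We assume $F_r(\emptyset)=0$, and write $x(S)=\sum_{i\in S}x_i$. The base polytope and the Lov\'asz extension of $F_r$ are
\[
\cB_r=\{y_r\in\R^N: y_r(S)\le F_r(S)\ \forall S,\ y_r([N])=F_r([N])\},\qquad f_r(x)=\max_{y_r\in\cB_r}\langle y_r,x\rangle .
\]
Let $\cB=\cB_1\times\dots\times\cB_R$ and $Ay=\sum_r y_r$. The \emph{support} $S_r$ consists of the elements on which $F_r$ depends, and every point of $\cB_r$ vanishes outside $S_r$. We call $(S_1,\dots,S_R)$ the \emph{incidence structure} and $\mu_i=|\{r:i\in S_r\}|\ge1$ the \emph{degree} of $i$. A multigraph is regarded as the structure with one support per edge. \emph{Full incidence} means that $S_r=[N]$ for all $r$.

Powers of vectors and the product $\odot$ are taken entrywise. For a positive vector $\theta\in\R^N$, let $\langle x,x'\rangle_\theta=\sum_i\theta_ix_ix_i'$, with norm $\|x\|_\theta$. For a tuple $y$, let $\|y\|_\theta^2=\sum_r\|y_r\|_\theta^2$. The corresponding projection onto a set $\Omega$ and distance to it are $\Pi_{\Omega,\theta}$ and $d_\theta(\cdot,\Omega)$.

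For positive weights $w$, the proximal problem and its dual are
\begin{equation}\label{prox}
\min_{x\in\R^N}\ \sum_r f_r(x)+\tfrac12\|x\|_w^2,
\qquad\qquad
\min_{y\in\cB}\ g(y)=\tfrac12\|Ay\|_{w^{-1}}^2 .
\end{equation}
Let $x^*$ be the primal solution, $\Xi$ the set of dual solutions and $g^*=\min_\cB g$. The primal optimal value is $-g^*$, every $y^*\in\Xi$ satisfies $Ay^*=-w\odot x^*$, and $\{i:x_i^*>0\}$ solves~\eqref{dsfm} for any choice of $w$~\cite{Bach,LM}. Optimality of $y^*$ gives
\begin{equation}\label{growth}
\tfrac12\|Ay-Ay^*\|_{w^{-1}}^2\le g(y)-g^*\qquad\text{for all }y\in\cB .
\end{equation}
Our upper bound uses the following error bound, which builds on~\cite{ENV}.

\begin{lemma}[{\cite[Lemma~3.1]{LM}}]\label{eb}
For all $y\in\cB$ and all positive $\nu\in\R^N$,
\[
d_\nu^2(y,\Xi)\le\tfrac12\|w\|_1\|\nu\|_1\,\|Ay-Ay^*\|_{w^{-1}}^2 .
\]
\end{lemma}

\subsection{Linear Projection Methods}

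\begin{definition}\label{lpm}
Fix an incidence structure and weights $w$. A \emph{linear projection method} (LPM) receives a point $y^{(0)}\in\cB$ and runs for $T$ iterations. In each iteration it obtains at most $K$ projections $\Pi_{\cB_r,\theta}(a)$. Each query point $a$ is an affine function of $y^{(0)}$ and of the answers from earlier iterations. The output $\hat x$ is an affine function of $y^{(0)}$ and of all answers. The indices $r$, the norms $\theta$ and the affine maps may differ from query to query. They are drawn in advance from any joint distribution that depends only on the structure and on $w$.

The method is \emph{$\epsilon$-accurate} if, for all submodular components with the given supports and all $y^{(0)}\in\cB$,
\[
\E\,\tfrac12\|\hat x-x^*\|_w^2\le\epsilon\,\big(g(y^{(0)})-g^*\big).
\]
\end{definition}

By~\eqref{growth}, a method that returns a feasible $y$ and reduces $g(y)-g^*$ by a factor $\epsilon$ in expectation is $\epsilon$-accurate with $\hat x=-w^{-1}\odot Ay$. When run for a prescribed number of iterations, AP, reflections, RCDM, ACDM and all their variants in~\cite{LM} are LPMs. The definition also permits dense matrices, unbounded coefficients, unlimited memory and unlimited preprocessing of the incidence structure.

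\section{The Iteration Complexity of Linear Projection Methods}

We first turn an accurate LPM into a low-degree polynomial. We then derive the three lower bounds in Table~\ref{tab}, and finally describe the matching method. Throughout, $c$ denotes a positive absolute constant. All proofs are in the Supplement.

\subsection{From Projections to Polynomials}

Suppose that the components are the cut functions of known graphs with very large capacities, plus modular terms. Then $x^*$ is a linear function of $y^{(0)}$, and an LPM can output it without any projection. The difficulty is that one method must work for every pattern of large and small capacities.

We index such patterns by variables $z\in\{0,1,-1\}^M$. A function of $z$ has \emph{degree} at most $D$ if it is a sum of functions that each depend on at most $D$ variables.

\begin{definition}\label{family}
A \emph{test family} consists of graphs $H_r(z)$ on the vertex sets $S_r$ and of disjoint sets $U,V,W\subseteq[N]$, with $U$ and $V$ nonempty, such that:
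\begin{itemize}
\item[(i)] Each $S_r$ has a fixed partition such that every edge of $H_r(z)$ lies inside a part. The edges inside one part depend on at most one variable.
\item[(ii)] For all $z$, the edges of $H(z)=\bigcup_rH_r(z)$ lie in $U\cup V\cup W$, and each of $U$ and $V$ induces a connected subgraph.
\item[(iii)] $w(W)\le\min\{w(U),w(V)\}$.
\end{itemize}
We call $z$ \emph{linked} if $H(z)$ contains a path from $U$ to $V$. We call component $r$ \emph{active} if $H_r(z)$ depends on $z$.
\end{definition}

\begin{lemma}\label{red}
Suppose that all degrees $\mu_i$ are at least $2$. Fix a test family and a $\frac1{64}$-accurate LPM.
\begin{itemize}
\item[(a)] There are a function $h$ and a random function $P$ with $\E(P(z)-h(z))^2\le\frac1{64}$ for all $z$. Here $h(z)=0$ if $z$ is linked, and $h(z)\in[\frac12,1]$ otherwise. The degree of $P$ is at most the number of iterations that query an active component.
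\item[(b)] There is a function $q$ of degree at most $T$ with $|q|\le1$, such that $q(z)\ge\frac18$ if $z$ is linked and $q(z)\le-\frac18$ otherwise.
\end{itemize}
\end{lemma}

\subsection{Lower Bounds for Prescribed Degrees and for Full Incidence}

We adapt the classical reduction from parity to connectivity~\cite{HF,DHHM}. A \emph{ladder} has $n+1$ disjoint pairs of elements $\{i_j,i_j'\}$, $0\le j\le n$, called \emph{stations}. Stations $j-1$ and $j$ are joined by a \emph{bundle} of $m_j\ge 1$ \emph{switches} $z_{j,1},\dots,z_{j,m_j}$. Each switch has its own copies of the four edges between the two stations, and it turns on
\[
i_{j-1}i_j\ \text{and}\ i'_{j-1}i'_j\ \text{ in state }1,\qquad
i_{j-1}i'_j\ \text{and}\ i'_{j-1}i_j\ \text{ in state }{-1},\qquad
\text{no edge in state }0 .
\]
An assignment $z$ is \emph{regular} if each bundle $j$ has exactly one nonzero switch. We write $k_j$ for the position of that switch, and $\chi(z)$ for the product of the $n$ nonzero states. A regular assignment turns on two disjoint paths, and it joins $i_0$ to $i_n$ exactly when $\chi(z)=1$.

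Detecting one nonzero switch among $m_j$ requires degree $\Omega(\sqrt{m_j})$~\cite{NS}, and these costs add up under parity. Additivity results of this kind are due to Sherstov~\cite{She}. We give a direct proof of the case we need, because Section~\ref{simple} reuses its main estimate.

\begin{lemma}\label{xor}
If $|q|\le1$ everywhere and $\chi(z)q(z)\ge\frac18$ for all regular $z$, then $\deg q\ge\frac1{720}\sum_j\sqrt{m_j}$.
\end{lemma}

To handle all weights $w$ on a single structure, we arrange three ladders in a ring. The lightest one serves as $W$.

\begin{theorem}\label{main}
Let $\mu_1\ge\dots\ge\mu_N\ge4$ be integers with $\mu_1\le\sum_{i\ge2}\mu_i$. There is an incidence structure with degree vector $\mu$ and $|S_r|\le2$ on which, for every $w$ and every $K$, each $\frac1{64}$-accurate LPM satisfies
\[
T\ge c\,\|\mu^{1/2}\|_1 .
\]
\end{theorem}

The condition on $\mu_1$ holds for the degree vector of any structure without singleton supports. Under full incidence, a ladder can also be placed in the two components that the method queries least often. This gives the dependence on $K$.

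\begin{theorem}\label{dense}
Let $N\ge12$ and $R\ge2$. Under full incidence, for every $w$ and every $K$, each $\frac1{64}$-accurate LPM satisfies
\[
T\ge c\,\big(NR/K+N\sqrt R\,\big).
\]
\end{theorem}

\subsection{Lower Bounds for Simple Graphs}\label{simple}

The structures above repeat supports, so one might hope to escape the bound by merging parallel edges. We show that it persists without them. Subdividing every switch would add too many elements. Instead, many bundles share one \emph{pool} of intermediate vertices. The ladder then computes parity only if no two bundles use the same intermediate vertices, and the fraction of such regular assignments is exponentially small. The next lemma shows that this weaker requirement still forces a large degree.

\begin{lemma}\label{pool}
Let $n\ge2$ bundles of $m=2^{16}\ell$ switches each be partitioned into pools of at most $\ell$ bundles. Call a regular assignment \emph{collision-free} if the positions $k_j$ are distinct within each pool. If $|q|\le1$ everywhere and $\chi(z)q(z)\ge\frac18$ for all collision-free $z$, then $\deg q\ge2^{-13}n\sqrt m$.
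\end{lemma}

\begin{theorem}\label{graphs}
For all $N\ge d\ge2^{21}$, there is a simple graph with at most $N$ vertices and maximum degree at most $d$ on which, for every $w$ and every $K$, each $\frac1{64}$-accurate LPM satisfies $T\ge cN\sqrt d$. On the complete graph with $N$ vertices, $T\ge cN^{3/2}$.
\end{theorem}

The proof also shows that a polynomial approximating undirected $s$--$t$ connectivity on $N$ vertices within $1/3$ has degree $\Omega(N^{3/2})$. The quantum query lower bound of the same order for connectivity was obtained in~\cite{DHHM} by the adversary method, which does not bound the degree.

\subsection{A Matching Parallel Method}

Let $\alpha=K/R\le1$. The parallel coordinate methods of~\cite{LM} damp the step at element $i$ by a factor of order $1+\alpha\mu_i$, and no sampling rule does better within their analysis~\cite[Lemma~3.11]{LM}. We replace this factor by $1+\alpha^2\mu_i$. To do so, we sample components to estimate a primal gradient, and update all dual blocks together once per epoch.

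The design follows Allen-Zhu's observation~\cite{AZ} that accelerated variance reduction gives a linear mini-batch speedup for smooth finite sums. Each epoch is an inexact step of the proximal method of multipliers~\cite{Roc}, carried out by accelerated stochastic gradient steps~\cite{Lan} with a control variate~\cite{JZ}. Set
\[
\nu=w^{-1}\odot(1+\alpha^2\mu),\qquad \Gamma=\sqrt{\|w\|_1\|\nu\|_1},\qquad s=\lceil1/\alpha\rceil,\qquad \tau=\frac1{16\Gamma},
\]
and let $\eta_t=\frac{2\tau t}{s(s+1)}$ and $\beta_t=\frac2{t+1}$. For the current dual point $v\in\cB$, define $Y(x)\in\cB$ by
\[
Y_r(x)=\Pi_{\cB_r,\nu}\big(v_r+\Gamma\,\nu^{-1}\odot x\big).
\]

\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{rl}
\hline
\multicolumn{2}{l}{\textbf{Algorithm 1: A Variance-Reduced Parallel Method for Solving~\eqref{prox}}}\\
\hline
0:& $v\leftarrow y^{(0)}$, \ $u\leftarrow-w^{-1}\odot Av$\\
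1:& Repeat $\lceil\log_2(2/\epsilon)\rceil$ times (a \emph{stage}):\\
2:& \quad Repeat $\lceil64\Gamma\rceil$ times (an \emph{epoch}):\\
3:& \qquad $x_0\leftarrow u$, \ $u_0\leftarrow u$\\
4:& \qquad For $t=1,\dots,s$:\\
5:& \qquad\quad $p_t\leftarrow(1-\beta_t)x_{t-1}+\beta_tu_{t-1}$; \ draw a uniform $K$-subset $C_t\subseteq[R]$\\
6:& \qquad\quad $u_t\leftarrow u_{t-1}-\eta_t\big(p_t+w^{-1}\odot\big[Av+\alpha^{-1}\sum_{r\in C_t}(Y_r(p_t)-v_r)\big]\big)$\\
7:& \qquad\quad $x_t\leftarrow(1-\beta_t)x_{t-1}+\beta_tu_t$\\
8:& \qquad $u\leftarrow u_s$, \ $v\leftarrow Y(x_s)$\\
9:& \quad $(u,v)\leftarrow$ the $\eta_t$-weighted average of the pairs $(p_t,v)$ used in Step 6 in this stage\\
10:& Output $\hat x=u$\\
\hline
\end{tabular}
\end{center}

\begin{lemma}\label{stage}
Each stage reduces the potential $\Phi(u,v)=\|u-x^*\|_w^2+d_\nu^2(v,\Xi)/(16\Gamma^2)$ by a factor of at least $2$ in expectation.
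\end{lemma}

\begin{theorem}\label{upper}
For every $w$ and $\epsilon\le\frac12$, Algorithm~1 is an $\epsilon$-accurate LPM with $T=O(\Gamma\alpha^{-1}\log\frac1\epsilon)$. For $w=(1+\alpha^2\mu)^{1/2}$, this is
\[
T=O\Big(\big(NR/K+\|\mu^{1/2}\|_1\big)\log\tfrac1\epsilon\Big).
\]
For $w=1$, the same bound holds with $\sqrt{N\|\mu\|_1}$ in place of $\|\mu^{1/2}\|_1$. Replacing $\log\frac1\epsilon$ by $\log\frac{\Gamma}{\alpha\epsilon}$ also yields a point $y\in\cB$ with $\E\,g(y)-g^*\le\epsilon(g(y^{(0)})-g^*)$.
\end{theorem}

Under full incidence, Theorems~\ref{dense} and~\ref{upper} determine the effect of parallelism. The speedup is linear up to $K=\sqrt R$, and further processors gain only a constant factor. The bound in~\cite{LM} is thus optimal at $K=1$ and $K=R$, and exceeds the optimum by a factor of order $R^{1/4}$ at $K=\sqrt R$. For general degrees, Algorithm~1 meets the bound of Theorem~\ref{main} once $K\ge NR/\|\mu^{1/2}\|_1$.

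We close with the limits of these results. We do not prove that the factor $\log(1/\epsilon)$ is necessary. We prove that the term $NR/K$ is necessary only under full incidence, so a gap remains for sparse structures and small $K$. The lower bounds concern guarantees that hold in expectation and uniformly over the function values, like those in~\cite{LM}. They do not cover coefficients that depend on those values or on the answers, as in line search.

\newpage
\appendix
\begin{center}{\Large\textbf{Supplement}}\end{center}

\section{Proof of Lemma~\ref{red}}

\textbf{The instances.} Let $b_i=-w_i/w(U)$ on $U$, $b_i=w_i/w(V)$ on $V$, and $b_i=0$ elsewhere. Put
\[
\rho=\|b\|_{w^{-1}}^2=\frac1{w(U)}+\frac1{w(V)} .
\]
Since $\mu_i\ge2$, we can write $b=\sum_ry_r^{(0)}$, where $y_r^{(0)}$ is nonzero exactly on $S_r$. For $\lambda>0$, define
\[
F_r(S)=y_r^{(0)}(S)+\lambda\,\mathrm{cut}_{H_r(z)}(S)+\lambda^{-1}|S_r\cap S|\,|S_r\setminus S| .
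\]
This function is submodular. The marginal values of $i$ at $\emptyset$ and at $[N]\setminus\{i\}$ sum to $2y^{(0)}_{r,i}$, so its support is exactly $S_r$. The point $y^{(0)}$ lies in $\cB$, does not depend on $z$ or $\lambda$, and has $g(y^{(0)})=\rho/2$. Accuracy therefore gives
\begin{equation}\label{acc}
\E\|\hat x-x^*\|_w^2\le\rho/64\qquad\text{for all }z\text{ and }\lambda .
\end{equation}

\textbf{Limits of projections.} The cut function of a multigraph $H$ on $[N]$ has base polytope $Z_H=\sum_{ij\in H}[-1,1](e_i-e_j)$. Its span $L_H$ consists of the vectors that sum to zero on every connected component of $H$. Both $\cB_r$ and $\sum_r\cB_r$ have the form $\Omega_\lambda=a_0+\lambda Z_H+\lambda^{-1}Z'$, where $Z'$ is a fixed polytope containing $0$.

Fix $a$ and $\theta$, and let $\xi=\Pi_{a_0+L_H,\theta}(a)$ and $\xi_\lambda=\Pi_{\Omega_\lambda,\theta}(a)$. For large $\lambda$ we have $\xi\in\Omega_\lambda$, so $\langle a-\xi_\lambda,\xi-\xi_\lambda\rangle_\theta\le0$. Hence
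\[
\|\xi_\lambda-\xi\|_\theta^2\le\langle a-\xi,\xi_\lambda-\xi\rangle_\theta=O(1/\lambda),
\]
because $a-\xi$ is orthogonal to $L_H$ and $\xi_\lambda-\xi\in L_H+\lambda^{-1}Z'$. Projections are nonexpansive, so $\Pi_{\Omega_\lambda,\theta}(a_\lambda)\to\xi$ also holds whenever $a_\lambda\to a$.

\textbf{The limit of the output.} Fix the random choices of the method, and let $\lambda\to\infty$. By induction over the iterations, $\hat x$ converges to the output $\hat x(z)$ of the run in which each $\cB_r$ is replaced by $y_r^{(0)}+L_{H_r(z)}$. By property~(i), the projection onto this affine space acts separately on the parts of $S_r$. On each part it is an affine map whose coefficients depend on at most one variable. Thus an iteration raises the largest degree of the answers by at most one, and it does not raise it unless an active component is queried. The function $P(z)=-\langle b,\hat x(z)\rangle/\rho$ therefore has the claimed degree.

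\textbf{The limit of the solution.} We have $-w\odot x^*=\Pi_{\sum_r\cB_r,w^{-1}}(0)$. This converges to the point of $b+L_{H(z)}$ with the least $w^{-1}$-norm. So $x^*$ converges to the vector $x(z)$ that equals $-b(Q)/w(Q)$ on each connected component $Q$ of $H(z)$. Let
\[
h(z)=-\frac{\langle b,x(z)\rangle}{\rho}=\frac1\rho\sum_Q\frac{b(Q)^2}{w(Q)} .
\]
If $z$ is linked, every $b(Q)$ is zero. Otherwise, $U$ and $V$ lie in distinct connected components $Q_U\subseteq U\cup W$ and $Q_V\subseteq V\cup W$, and $\rho h(z)=1/w(Q_U)+1/w(Q_V)$. Property~(iii) then gives $h(z)\in[\frac12,1]$.

By the Cauchy--Schwarz inequality, $(P(z)-h(z))^2\le\|\hat x(z)-x(z)\|_w^2/\rho$. Fatou's lemma and~\eqref{acc} now prove (a).

For (b), take $q=\frac14-\E P$. The functions of degree at most $T$ form a finite-dimensional linear space, so $\deg q\le T$. Since $|\E P-h|\le\frac18$, we have $q(z)\in[\frac18,\frac38]$ for linked $z$, and $q(z)\in[-\frac78,-\frac18]$ otherwise. \qed

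\section{Proof of Lemma~\ref{xor}}

For a linear functional $\Psi$ on the functions of some group of variables, let $\|\Psi\|=\max\{|\Psi(q)|:|q|\le1\}$. This is the $\ell_1$-norm of its coefficients, so it is multiplicative under tensor products. We say that $\Psi$ \emph{vanishes below} $D$ if $\Psi(q)=0$ whenever $\deg q<D$. We use two facts.
\begin{itemize}
\item[(F1)] Suppose that $|\Psi(q)|\le\eta\|q\|_\infty$ whenever $\deg q<D$. Then $\Psi=\Psi'+\Psi''$, where $\|\Psi'\|\le\eta$ and $\Psi''$ vanishes below $D$. Indeed, restrict $\Psi$ to the functions of degree less than $D$, and let $\Psi'$ be a Hahn--Banach extension.
\item[(F2)] Suppose that some factors of a tensor product vanish below $D_1,\dots,D_k$, respectively. Then the product vanishes below $\sum_iD_i$. Indeed, a function of fewer than $\sum_iD_i$ variables involves fewer than $D_i$ variables from the $i$-th group, for some $i$.
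\end{itemize}
For a set $J$ of bundles, let $\Psi_J(q)=\E[\chi(z)q(z)]$, where $z$ is a uniform regular assignment of these bundles. Then $\Psi_J=\bigotimes_{j\in J}\Psi_{\{j\}}$ and $\|\Psi_J\|=1$.

\begin{lemma}\label{corr}
Let $0<\gamma\le1$, and suppose that $m_j\ge m>0$ for all $j\in J$. If $|q|\le1$ and $\deg q<\gamma|J|\sqrt m/12$, then $|\Psi_J(q)|\le\gamma^{|J|}$.
\end{lemma}

\begin{proof}
Put $D=\gamma\sqrt m/6$ and $\eta=\gamma^2/9$. First let $q$ be a function of one bundle $j$, with $|q|\le1$ and $\deg q<D$. We argue as in~\cite{NS}. Let $Q_\pm(k)$ be the average of $q$ over the assignments in which $k$ switches are in state $\pm1$ and the others are in state $0$. By symmetrization, $Q_+$ and $Q_-$ extend to univariate polynomials of degree less than $D$. They are bounded by $1$ at $0,1,\dots,m_j$.

Let $Q$ be either polynomial, and let $B=\max_{[0,m_j]}|Q'|$. Then $|Q|\le1+B/2$ on $[0,m_j]$, and Markov's inequality for polynomials gives
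\[
B\le\frac{2D^2}{m_j}\Big(1+\frac B2\Big).
\]
Since $D^2/m_j\le\frac12$, we get $B\le4D^2/m_j\le\eta$. As $Q_+(0)=Q_-(0)$, it follows that
\[
|\Psi_{\{j\}}(q)|=\tfrac12|Q_+(1)-Q_-(1)|\le\eta .
\]

By (F1), $\Psi_{\{j\}}=\Psi_j'+\Psi_j''$, where $\|\Psi_j'\|\le\eta$, $\|\Psi_j''\|\le2$, and $\Psi_j''$ vanishes below $D$. Expand $\Psi_J$ into $2^{|J|}$ products, and let $q$ be as in the statement, so that $\deg q<|J|D/2$. By (F2), every product with at least $|J|/2$ factors $\Psi_j''$ vanishes on $q$. Every other product has norm at most $(2\eta)^{|J|/2}$. Hence $|\Psi_J(q)|\le(8\eta)^{|J|/2}\le\gamma^{|J|}$.
\end{proof}

We now prove Lemma~\ref{xor}. Let $a=\max_j\sqrt{m_j}$. For $k\ge1$, define
\[
J_k=\{j:2^{-k}a<\sqrt{m_j}\le2^{1-k}a\},\qquad\sigma_k=\sum_{j\in J_k}\sqrt{m_j}.
\]
Keep the classes with $|J_k|\ge k$. The first class is kept, and $\sigma_1\ge a$. The discarded classes contribute at most $\sum_{k\ge2}(k-1)2^{1-k}a=2a$. Thus the sum $\sigma$ of $\sigma_k$ over the kept classes is at least $\frac13\sum_j\sqrt{m_j}$.

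In each discarded bundle, fix one switch to $1$ and the others to $0$. The restricted function, still denoted by $q$, satisfies $\Psi(q)\ge\frac18$, where $\Psi=\bigotimes_{k\text{ kept}}\Psi_{J_k}$.

Apply Lemma~\ref{corr} to a kept class with $\gamma=\frac1{10}$ and $\sqrt m=2^{-k}a$. By (F1), there is a functional $\Psi_k'$ with $\|\Psi_k'\|\le10^{-k}$ such that $\Psi_{J_k}-\Psi_k'$ vanishes below $\sigma_k/240$. If $\deg q<\sigma/240$, then $\bigotimes_k(\Psi_{J_k}-\Psi_k')$ vanishes on $q$ by (F2). Expanding this product gives
\[
|\Psi(q)|\le\prod_{k\ge1}(1+10^{-k})-1\le e^{1/9}-1<\tfrac18,
\]
a contradiction. Hence $\deg q\ge\sigma/240\ge\frac1{720}\sum_j\sqrt{m_j}$. \qed

\section{Proof of Theorem~\ref{main}}

We construct two multigraphs in which element $i$ has degree at most $\mu_i$. In both, we add singleton supports until the degree vector equals $\mu$.

The first multigraph has $\mu_2$ copies of the edge $\{1,2\}$. Take $U=\{1\}$, $V=\{2\}$ and $W=\emptyset$. Use one bundle, and let the $k$-th edge be present exactly when $z_{1,k}=1$. A regular $z$ is linked if and only if $\chi(z)=1$. Lemmas~\ref{red} and~\ref{xor} give $T\ge\sqrt{\mu_2}/720$.

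The second multigraph is used when $N\ge12$. Let $n=\lfloor N/6\rfloor-1$, and let $m_j=\lfloor\mu_{6j+6}/4\rfloor\ge\mu_{6j+6}/8$ for $j\in[n]$. Take three ladders with these bundle sizes, whose $j$-th stations together consist of the elements $6j+1,\dots,6j+6$. Every edge of every switch is a separate support. Order the ladders cyclically, and join the element $i_n$ of each to the element $i_0$ of the next by a \emph{ring edge}. The sizes $m_j$ are nonincreasing. So the degrees in station $j\ge1$ are at most $4m_j\le\mu_{6j+6}$, and those in station $0$ are at most $2m_1+1\le\mu_{12}$, as required.

Given $w$, let $W$ be the vertex set of the lightest ladder. Let $U$ and $V$ be the vertex sets of the preceding and the following ladder. In $H(z)$, include all edges inside $U$ and inside $V$, the two ring edges that meet $W$, and the edges inside $W$ that the switches turn on. Omit the third ring edge. This is a test family, and a regular $z$ is linked if and only if $\chi(z)=1$. Therefore,
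\[
720\,T\ge\sum_{j=1}^n\sqrt{m_j}\ge\frac1{6\sqrt8}\sum_{i\ge12}\sqrt{\mu_i}.
\]
The last step compares each $i\ge12$ with $6j+6$ for $j=\lfloor i/6\rfloor-1$.

Finally, the hypothesis implies $\sqrt{\mu_1}\le\sum_{i\ge2}\sqrt{\mu_i}$. Hence $\|\mu^{1/2}\|_1\le20\sqrt{\mu_2}+2\sum_{i\ge12}\sqrt{\mu_i}$, and one of the two structures gives the claim. The choice between them depends only on $\mu$. \qed

\section{Proof of Theorem~\ref{dense}}

Let $n$ be the largest odd integer with $6(n+1)\le N$, so that $n\ge N/24$. Let $W$ consist of the $2(n+1)$ lightest elements, arranged into stations. Let $U$ and $V$ be two further disjoint sets of the same size. Property~(iii) then holds. Put $m=\lfloor R/2\rfloor$, and call components $2k-1$ and $2k$ the $k$-th \emph{pair}.

\textbf{The term $N\sqrt R$.} Use $m$ switches per bundle. Place the edges turned on by $z_{j,k}$ in $H_{2k-1}$ if $j$ is odd, and in $H_{2k}$ if $j$ is even. The switches in one component are vertex-disjoint. Since $n$ is odd, those in $H_2$ avoid stations $0$ and $n$. We may therefore add to $H_2$ a fixed path through $U\cup\{i_0\}$ and a fixed path through $V\cup\{i_n\}$, without violating property~(i). This is a test family, and a regular $z$ is linked if and only if $\chi(z)=1$. Lemmas~\ref{red} and~\ref{xor} give $T\ge n\sqrt m/720$.

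\textbf{The term $NR/K$.} Let $T_k$ be the number of iterations that query the $k$-th pair. Since $\sum_kT_k\le KT$, some $k$ has $\E T_k\le KT/m$. Repeat the construction with one switch per bundle, placing the switches and the two fixed paths in this pair. All other graphs $H_r$ are empty. Lemma~\ref{red}(a) gives functions $h$ and $P$ with $\deg P\le T_k$.

Suppose that $KT/m\le n/2$. Then $T_k<n$ with probability at least $\frac12$. Let $\E_z$ denote the average over $z\in\{1,-1\}^n$. When $T_k<n$, we have $\E_z[\chi P]=0$, whereas $\E_z[\chi h]\le-\frac14$. On this event, $\E_z(P-h)^2\ge\frac1{16}$. Thus $\E\,\E_z(P-h)^2\ge\frac1{32}$, which contradicts Lemma~\ref{red}(a). Hence $T>nm/(2K)$. \qed

\section{Proof of Lemma~\ref{pool}}

Let $z$ be a uniform regular assignment, and let $I(z)$ indicate that it is collision-free. Revealing the positions one at a time gives $\E I\ge(1-\ell/m)^n\ge2^{-n}$. Therefore,
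\begin{equation}\label{signal}
\E[\chi qI]\ge2^{-n-3}.
\end{equation}

Let $\pi$ range over the permutations of $[n]$ that preserve every pool. Let $I_\pi(z)$ indicate that $k_{\pi(j)}=k_j$ for all $j$. Then
\begin{equation}\label{expand}
I=\sum_\pi\mathrm{sgn}(\pi)\,I_\pi .
\end{equation}
Indeed, the permutations with $I_\pi(z)=1$ form a group. This group is trivial if $z$ is collision-free. Otherwise it contains a transposition, and its signs sum to zero.

Write $|\pi|$ for $n$ minus the number of cycles of $\pi$, so that $\E I_\pi=m^{-|\pi|}$. For a single pool of $a$ bundles, $\sum_\pi x^{|\pi|}=\prod_{i=0}^{a-1}(1+ix)$. Multiplying over the pools at $x=1/\ell$ gives
\begin{equation}\label{cycles}
\sum_\pi\ell^{-|\pi|}\le2^n .
\end{equation}

Suppose that $\deg q<2^{-13}n\sqrt m$. We claim that $|\E[\chi qI_\pi]|\le2^{-4n}\ell^{-|\pi|}$ for every $\pi$. Let $J$ be the set of fixed points of $\pi$.

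If $|J|<n/2$, then $|\pi|\ge(n-|J|)/2>n/4$. The claim follows from $\E I_\pi=2^{-16|\pi|}\ell^{-|\pi|}$.

If $|J|\ge n/2$, condition on the bundles outside $J$, which determine $I_\pi$. With $\gamma=2^{-8}$, the restricted function has degree less than $2^{-13}n\sqrt m\le\gamma|J|\sqrt m/12$. Lemma~\ref{corr} bounds the absolute value of the conditional expectation of $\chi q$ by $\gamma^{|J|}\le2^{-4n}$. Multiplying by $\E I_\pi\le\ell^{-|\pi|}$ proves the claim.

By~\eqref{expand} and~\eqref{cycles}, $\E[\chi qI]\le2^{-3n}$. For $n\ge2$, this contradicts~\eqref{signal}. \qed

\section{Proof of Theorem~\ref{graphs}}

Set $\ell=\lfloor d/2^{21}\rfloor$ and $m=2^{16}\ell$, so that $d/64\le m\le d/32$. Let $\kappa=\lfloor N/(12m)\rfloor\ge2$ and $n=\kappa\ell$. Then $n\ge N/(24\cdot2^{16})$.

We modify the ladder as follows. Assign bundle $j$ to pool $j\bmod\kappa$, so that each pool has $\ell$ bundles. Give each pool its own $2m$ vertices $o_k,o_k'$, $k\in[m]$. A nonzero switch $z_{j,k}$ uses the vertices $o_k,o_k'$ of its pool, and turns on the paths
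\[
i_{j-1}\,o_k\,i_j\ \text{and}\ i'_{j-1}\,o'_k\,i'_j\ \text{ in state }1,\qquad
i_{j-1}\,o_k\,i'_j\ \text{and}\ i'_{j-1}\,o'_k\,i_j\ \text{ in state }{-1}.
\]
Consecutive bundles belong to different pools, so each potential edge belongs to exactly one switch. The potential edges form a connected simple graph with $2(n+1)+2\kappa m\le4\kappa m$ vertices. Its degrees lie between $2$ and $3m$. A collision-free assignment turns on two vertex-disjoint paths, and it joins $i_0$ to $i_n$ if and only if $\chi(z)=1$.

Join three copies in a ring, as in the proof of Theorem~\ref{main}. The result is a simple graph with at most $12\kappa m\le N$ vertices and maximum degree at most $3m+1\le d$. For any $w$, choose $U,V,W$ and $H(z)$ as in that proof. Lemmas~\ref{red} and~\ref{pool} give $T\ge2^{-13}n\sqrt m\ge cN\sqrt d$. For the complete graph, take $d=N$ and let $H_r$ be empty for every edge outside the construction.

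For the remark after the theorem, suppose that a polynomial $\varphi$ in the edge indicators approximates $s$--$t$ connectivity within $1/3$. Evaluate it on one modified ladder with $d=N$, $s=i_0$ and $t=i_n$. Each edge indicator depends on at most one switch. Hence $q=\frac35(2\varphi-1)$ has degree at most $\deg\varphi$, and it satisfies the hypothesis of Lemma~\ref{pool}. \qed

\section{Proof of Lemma~\ref{stage}}

Condition on the start of the stage. Let $\Phi_0$ be the initial potential, and let $y^*\in\Xi$ be nearest to the initial $v$. Define
\[
\widetilde\Phi(u,v)=\|u-x^*\|_w^2+\frac\tau\Gamma\|v-y^*\|_\nu^2 ,
\]
which initially equals $\Phi_0$. Note that $\Gamma\ge\sum_i\sqrt{w_i\nu_i}\ge1$.

\textbf{The smoothed objective.} Fix an epoch with input $(u,v)$ and output $(u^+,v^+)$. Define the convex function
\[
G(x)=\tfrac12\|x\|_w^2+\max_{y\in\cB}\Big\{\langle x,Ay\rangle-\frac1{2\Gamma}\|y-v\|_\nu^2\Big\}.
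\]
The maximizer is $Y(x)$. By strong concavity, for all $y\in\cB$,
\begin{equation}\label{conc}
G(x)\ge\tfrac12\|x\|_w^2+\langle x,Ay\rangle-\frac1{2\Gamma}\|y-v\|_\nu^2+\frac1{2\Gamma}\|y-Y(x)\|_\nu^2 .
\end{equation}
Write $Y^t=Y(p_t)$. The tangent of $G$ at $p_t$ is $G_t(x)=G(p_t)+\langle p_t+w^{-1}\odot AY^t,x-p_t\rangle_w$, and $G_t\le G$. Apply~\eqref{conc} at $p_t$ with $y=Y(p_t+e)$. Since $y_r-Y^t_r$ is supported on $S_r$, we obtain
\begin{align}
G(p_t+e)-G_t(p_t+e)&\le\tfrac12\|e\|_w^2+\langle e,A(y-Y^t)\rangle-\frac1{2\Gamma}\|y-Y^t\|_\nu^2\notag\\
&\le\tfrac12\|e\|_w^2+\frac\Gamma2\sum_i\frac{\mu_i}{\nu_i}e_i^2\ \le\ \frac\Gamma{\alpha^2}\|e\|_w^2 .\label{smooth}
\end{align}

\textbf{The sampling error.} Step 6 can be written as
\begin{equation}\label{step}
u_t=u_{t-1}-\eta_t\big(p_t+w^{-1}\odot AY^t+\delta_t\big),
\end{equation}
where $\delta_t$ has mean zero given the past. Sampling without replacement has no larger variance than sampling with replacement. So the conditional expectation of $\|\delta_t\|_w^2$ is at most $\alpha^{-1}\|Y^t-v\|_{w^{-1}}^2\le\alpha^{-1}\|Y^t-v\|_\nu^2$. As $\eta_t\le2\tau\alpha=\alpha/(8\Gamma)$, we have
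\begin{equation}\label{var}
\eta_t^2\,\E\|\delta_t\|_w^2\le\frac{\eta_t}{8\Gamma}\,\E\|Y^t-v\|_\nu^2 .
\end{equation}

\textbf{One epoch.} Let $\Lambda_t=\eta_1+\dots+\eta_t$. Then $\Lambda_0=0$, $\Lambda_s=\tau$, $\beta_t=\eta_t/\Lambda_t$, and $\Lambda_t\beta_t^2\le4\tau/s^2\le\alpha^2/(4\Gamma)$. Since $x_t-p_t=\beta_t(u_t-u_{t-1})$, inequality~\eqref{smooth} and $G_t\le G$ give
\[
\Lambda_tG(x_t)\le\Lambda_{t-1}G(x_{t-1})+\eta_tG_t(u_t)+\tfrac14\|u_t-u_{t-1}\|_w^2 .
\]
By~\eqref{step},
\[
\eta_tG_t(u_t)=\eta_tG_t(x^*)+\tfrac12\|u_{t-1}-x^*\|_w^2-\tfrac12\|u_t-x^*\|_w^2-\tfrac12\|u_t-u_{t-1}\|_w^2-\eta_t\langle\delta_t,u_t-x^*\rangle_w .
\]
The last term satisfies
\[
-\eta_t\langle\delta_t,u_t-x^*\rangle_w\le-\eta_t\langle\delta_t,u_{t-1}-x^*\rangle_w+\eta_t^2\|\delta_t\|_w^2+\tfrac14\|u_t-u_{t-1}\|_w^2,
\]
where the first summand has mean zero. Summing over $t$ yields
\begin{equation}\label{sum}
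\E\Big[\tau G(x_s)+\tfrac12\|u^+-x^*\|_w^2\Big]\le\tfrac12\|u-x^*\|_w^2+\sum_t\E\Big[\eta_tG_t(x^*)+\eta_t^2\|\delta_t\|_w^2\Big].
\end{equation}
Since $\langle x^*,AY^t\rangle\le\sum_rf_r(x^*)$ and the primal optimal value is $-g^*$,
\[
G_t(x^*)\le-g^*-\tfrac12\|p_t-x^*\|_w^2-\frac1{2\Gamma}\|Y^t-v\|_\nu^2 .
\]
Also, $\frac12\|x\|_w^2+\langle x,Ay^*\rangle\ge-g^*$ for all $x$. So~\eqref{conc} with $y=y^*$ gives
\[
G(x_s)\ge-g^*-\frac1{2\Gamma}\|v-y^*\|_\nu^2+\frac1{2\Gamma}\|v^+-y^*\|_\nu^2 .
\]
Substituting these two bounds and~\eqref{var} into~\eqref{sum}, we conclude that
\begin{equation}\label{epoch}
\E\Big[\widetilde\Phi(u^+,v^+)+\sum_t\eta_t\Big(\|p_t-x^*\|_w^2+\frac1{2\Gamma}\|Y^t-v\|_\nu^2\Big)\Big]\le\widetilde\Phi(u,v).
\end{equation}

\textbf{One stage.} From now on, sums range over all steps of the stage. Their total weight is $\Lambda=\lceil64\Gamma\rceil\tau\ge4$. Let $\bar p$, $\bar v$ and $\bar Y\in\cB$ be the weighted averages of $p_t$, $v$ and $Y^t$. The stage returns $(\bar p,\bar v)$, while $\bar Y$ appears only in the analysis. Let $u'$ and $u''$ be the values of $u$ before the first epoch and after the last one.

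Summing~\eqref{epoch} over the epochs and applying Jensen's inequality gives
\[
\E\|u''-x^*\|_w^2\le\Phi_0,\qquad\E\|\bar p-x^*\|_w^2\le\frac{\Phi_0}4,\qquad\E\|\bar Y-\bar v\|_\nu^2\le\frac{\Gamma\Phi_0}2\le\frac{\Gamma^2\Phi_0}2 .
\]
The errors $\delta_t$ are martingale differences. Hence~\eqref{var} and~\eqref{epoch} also give $\E\|\sum\eta_t\delta_t\|_w^2\le\Phi_0/4$. Summing~\eqref{step}, we find
\[
w^{-1}\odot(A\bar Y-Ay^*)=\frac1\Lambda\Big(u'-u''-\sum\eta_t\delta_t\Big)-(\bar p-x^*).
\]
By Minkowski's inequality,
\[
\big(\E\|A\bar Y-Ay^*\|_{w^{-1}}^2\big)^{1/2}\le\Big(\frac{1+1+\frac12}4+\frac12\Big)\sqrt{\Phi_0}=\frac98\sqrt{\Phi_0}.
\]
Lemma~\ref{eb}, applied to $\bar Y$, and the triangle inequality now give $\big(\E\,d_\nu^2(\bar v,\Xi)\big)^{1/2}\le\frac{17}8\,\Gamma\sqrt{\Phi_0/2}$. Therefore,
\[
\E\,\Phi(\bar p,\bar v)\le\Big(\frac14+\frac{289}{2048}\Big)\Phi_0\le\frac{\Phi_0}2 ,
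\]
as claimed. \qed

\section{Proof of Theorem~\ref{upper}}

Once the sets $C_t$ are drawn, every query and the output are fixed affine functions of $y^{(0)}$ and of earlier answers. So Algorithm~1 is an LPM. An epoch uses $s$ iterations for Step 6 and $s$ iterations for the $R$ projections in Step 8. Hence
\[
T=2s\lceil64\Gamma\rceil\lceil\log_2(2/\epsilon)\rceil=O\big(\Gamma\alpha^{-1}\log\tfrac1\epsilon\big).
\]
Let $\Delta=g(y^{(0)})-g^*$. By~\eqref{growth} and Lemma~\ref{eb}, the initial potential is at most $(2+\frac1{16})\Delta\le4\Delta$. Lemma~\ref{stage} then gives $\E\Phi\le2\epsilon\Delta$ at termination, which proves $\epsilon$-accuracy.

For $w=(1+\alpha^2\mu)^{1/2}$, we have $\nu=w$ and $\Gamma=\|w\|_1\le N+\alpha\|\mu^{1/2}\|_1$. For $w=1$, we have $\Gamma\le N+\alpha\sqrt{N\|\mu\|_1}$. These give the two stated bounds.

For the dual guarantee, let $\theta=\mu\odot w^{-1}$, so that $\theta\le\alpha^{-2}\nu$. Append the step $y_r=\Pi_{\cB_r,\theta}(v_r-\mu^{-1}\odot Av)$ for all $r$, which is one step of the incidence-based AP method of~\cite{LM}. The point $y$ minimizes
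\[
y'\mapsto g(v)+\langle\nabla g(v),y'-v\rangle+\tfrac12\|y'-v\|_\theta^2
\]
over $\cB$. This function is at least $g(y')$ by the Cauchy--Schwarz inequality, and at most $g(y')+\frac12\|y'-v\|_\theta^2$ by convexity. Thus
\[
g(y)-g^*\le\tfrac12d_\theta^2(v,\Xi)\le8\Gamma^2\alpha^{-2}\,\Phi(u,v).
\]
It suffices to run Algorithm~1 with $\epsilon\alpha^2/(16\Gamma^2)$ in place of $\epsilon$. \qed

\end{document}
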